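\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Monotonicity and optimal uniform bounds for exponential moments of the maximum of a Dyck path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H_n$ be the maximum of a uniform Dyck path with $2n$ steps, and $M$ that of the normalized Brownian excursion. We prove that every positive integer moment of $H_n/\sqrt{2n}$ increases strictly with $n$. Hence, for each $\lambda>0$, the sequence $\E\exp(\lambda H_n/\sqrt{2n})$ is increasing, and its best uniform bound is $\E\exp(\lambda M)$. We also show that $H_n+3/2$ is dominated by $\sqrt{2n+3}\,M$ in the increasing convex order for every $n\geq1$, the shift $3/2$ being optimal. With a companion lower bound, this gives the exact rate of convergence of the exponential moments, and shows that they are equivalent to the Brownian ones along a positive sequence $\lambda_n$ if and only if $\lambda_n=o(n^{1/4})$.
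\end{abstract}

\section{Introduction}

A Dyck path with $2n$ steps is a sequence $(S_0,\dots,S_{2n})$ of non-negative integers with $S_0=S_{2n}=0$ and $|S_{i+1}-S_i|=1$. There are $C_n=\frac1{n+1}\binom{2n}{n}$ such paths. For $n\geq 1$, pick one of them uniformly and call $H_n$ its maximum. Let $M$ be the maximum of the normalized Brownian excursion, and set
\[
Q_n(\lambda)=\E\exp\Big(\lambda\frac{H_n}{\sqrt{2n}}\Big),\qquad Q(\lambda)=\E\exp(\lambda M).
\]
Khorunzhiy and Marckert \cite{KM} proved that $Q_n(\lambda)\to Q(\lambda)$ for each fixed $\lambda>0$, so that $\sup_nQ_n(\lambda)$ is finite. We strengthen their result as follows.

\begin{theorem}\label{main}
{\rm (i)} For every integer $s\geq1$, the sequence $\E\big[(H_n/\sqrt{2n})^s\big]$, $n\geq1$, is strictly increasing. Consequently, for every $\lambda>0$,
\begin{equation}\label{mono}
Q_1(\lambda)<Q_2(\lambda)<Q_3(\lambda)<\cdots\qquad\text{and}\qquad \sup_nQ_n(\lambda)=Q(\lambda).
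\end{equation}

\noindent{\rm (ii)} For every $n\geq1$ and every non-decreasing convex $\varphi:[0,\infty)\to\mathbb R$,
\begin{equation}\label{icx}
\E\,\varphi\Big(\frac{H_n}{\sqrt{2n}}\Big)\leq\E\,\varphi\Big(\frac{H_n+3/2}{\sqrt{2n+3}}\Big)\leq\E\,\varphi(M).
\end{equation}
The shift $3/2$ cannot be increased, even if the $3$ under the square root is replaced by another constant.

\smallskip\noindent{\rm (iii)} For every $n\geq1$ and $\lambda>0$, with $v=\lambda/\sqrt{8n}$,
\begin{equation}\label{two}
\frac1{\cosh v}\,Q\Big(\lambda\,\frac{\tanh v}{v}\Big)\leq e^{3v}Q_n(\lambda)\leq Q\Big(\lambda\sqrt{1+\tfrac3{2n}}\Big).
\end{equation}
In particular, with an absolute implied constant,
\begin{equation}\label{rate}
\log\frac{Q_n(\lambda)}{Q(\lambda)}=-\frac{3\lambda}{\sqrt{8n}}+O\Big(\frac{\lambda+\lambda^4}{n}\Big).
\end{equation}
For a sequence $\lambda_n>0$, one has $Q_n(\lambda_n)/Q(\lambda_n)\to1$ if and only if $\lambda_n=o(n^{1/4})$.
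\end{theorem}

These bounds are explicit, since the law of $M$ is known. For $x>0$,
\begin{equation}\label{chung}
\P(M\geq x)=2\sum_{k\geq1}(4k^2x^2-1)e^{-2k^2x^2}
=1-\frac{\sqrt2\,\pi^{5/2}}{x^3}\sum_{l\geq1}l^2e^{-\pi^2l^2/(2x^2)};
\end{equation}
see Chung \cite{CHU} and Biane, Pitman and Yor \cite{BPY}. Part (i) applies to any power series with non-negative coefficients. For instance, for $a>0$, $\E\exp(aH_n^2/(2n))$ increases to $\E\exp(aM^2)$, which is finite exactly when $a<2$. We do not claim that the constant $3$ under the square root in \eqref{icx} is the smallest possible.

\subsection{Relations with random matrices and random trees}

The quantity $Q_n(\lambda)$ enters the estimates of high moments of Wigner matrices due to Sinai and Soshnikov \cite{SS,S}, and this was the reason for its study in \cite{KM}. Grimme \cite{G} later derived its boundedness from the reflection principle. By \eqref{mono}, a factor $Q_n(\lambda)$ in an upper bound may be replaced by $Q(\lambda)$ without any error term, even when $\lambda>0$ depends on $n$.

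The variable $H_n$ is also the height of a uniform plane tree with $n$ edges. De Bruijn, Knuth and Rice \cite{BKR} computed its law and showed that $\E H_n=\sqrt{\pi n}-3/2+o(1)$; the constant $3/2$ goes back to them. Deviation estimates were obtained by Flajolet, Gao, Odlyzko and Richmond \cite{FGOR} and by Kousha \cite{KOU}. Addario-Berry, Devroye and Janson \cite{ADJ}, and then Addario-Berry and Donderwinkel \cite{AD}, proved sub-Gaussian tail bounds at every size for much larger classes of trees, with constants that are not sharp. Finally, $C_nQ_n(\lambda)$ is the partition function of the height-biased trees of \cite{DU,ACMU}. There the weight $e^{-\mu H_n}$ is studied asymptotically, for $\mu$ fixed, for $\mu=O(n^{-1/2})$, or for positive $\mu=\mu_n$. To our knowledge, neither the monotonicity in $n$ nor the inequalities \eqref{icx} and \eqref{two} have appeared before.

\section{Proof of the Theorem}

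Besides \eqref{chung}, we rely on two known results. The first is the convergence of moments of Flajolet and Odlyzko \cite{FO}: for each integer $s\geq1$,
\begin{equation}\label{FO}
\E\big[(H_n/\sqrt{2n})^s\big]\longrightarrow\E M^s .
\end{equation}
The second is the law of $H_n$, from \cite{BKR}. Throughout, $N=n+1$ and $T(m)=\P(H_n+1\geq m)$. For every integer $m\geq1$,
\begin{equation}\label{law}
T(m)=\sum_{k\geq1}g(km)=1-\frac{4^{n+1}}{m\,C_n}\sum_{1\leq l<m/2}\sin^2\frac{\pi l}m\,\cos^{2n}\frac{\pi l}m,
\end{equation}
where $C_ng(j)=\binom{2n}{n+1-j}-2\binom{2n}{n-j}+\binom{2n}{n-1-j}$. After simplification,
\begin{equation}\label{gb}
g(j)=2\Big(\frac{2j^2}N-1\Big)b(j),\qquad b(j)=\binom{2N}{N-j}\Big/\binom{2N}{N}.
\end{equation}

\noindent{\bf Remark.} {\it As pointed out in \cite{KM}, \eqref{FO} alone does not control $Q_n(\lambda)$. Once the moments are known to increase, however, \eqref{mono} follows from \eqref{FO} by expanding the exponential and using monotone convergence. Thus the theorem of \cite{KM} is recovered here, and is not used.}

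\medskip
We first find an exact recurrence in $n$ for the law of $H_n$. It contains a quadratic term, which has a sign and which we bound by re-rooting trees. Together with an inequality between moments, this gives (i). We then prove (ii) by comparing \eqref{law} with \eqref{chung} term by term, and return to the recurrence for the lower bound in (iii).

\subsection{From $2n$ steps to $2n+2$ steps}

Let $A_r(z)$ be the generating function of Dyck paths with maximum $r$, counted by half-length, so that $A_0=1$. Put
\[
p_n(r)=\P(H_n=r),\qquad q_n(r)=\frac1{C_n}[z^n]\,A_{r-1}(z)A_r(z).
\]

\begin{lemma}\label{evol}
For $n,r\geq1$ we have $0\leq q_n(r)\leq p_n(r)$ and
\begin{equation}\label{rec}
\P(H_{n+1}\geq r)-\P(H_n\geq r)=\frac{r+1}{2(2n+1)}\big(p_n(r-1)+p_n(r)-q_n(r)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $F_r=A_0+\dots+A_r$. Cutting a path at its first return to $0$ gives $F_r=1/(1-zF_{r-1})$. Write $z=1/(4\cosh^2a)$ with $a>0$, and $\sigma_m=\sinh(ma)$. From the identities $\sigma_{m-1}+\sigma_{m+1}=2\sigma_m\cosh a$ and $\sigma_m^2-\sigma_{m-1}\sigma_{m+1}=\sigma_1^2$ we obtain the classical expressions
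\[
F_r=\frac{2\sigma_{r+1}\cosh a}{\sigma_{r+2}},\qquad A_r=\frac{2\sigma_1^2\cosh a}{\sigma_{r+1}\sigma_{r+2}},
\]
and then
\begin{equation}\label{AA}
A_{r-1}+A_r-A_{r-1}A_r=\frac{\sigma_1^2}{z\,\sigma_{r+1}^2}=A_{r-1}F_{r-1}.
\end{equation}
The series $A_{r-1}(F_{r-1}-1)$ has non-negative coefficients, whence $q_n(r)\leq p_n(r)$.

Now let $U=zF_{r-1}=\sum_nf_nz^{n+1}$, so that $f_n=C_n\P(H_n<r)$. We have $1-2U=\tanh a\,\coth((r+1)a)$ and $(1-4z)\frac d{dz}=-2\sinh a\cosh a\,\frac d{da}$. Therefore
\[
1-2U-(1-4z)\frac{dU}{dz}=(r+1)\frac{\sigma_1^2}{\sigma_{r+1}^2}.
\]
The coefficient of $z^{n+1}$ on the left is $2(2n+1)f_n-(n+2)f_{n+1}$. Since $(n+2)C_{n+1}=2(2n+1)C_n$, this is $2(2n+1)C_n$ times the left side of \eqref{rec}. The coefficient on the right is read from \eqref{AA}.
\end{proof}

For a function $\varphi$ on the non-negative integers, put $\nabla\varphi(r)=\varphi(r)-\varphi(r-1)$ and
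\begin{align*}
\cL\varphi(r)&=(r+1)\nabla\varphi(r)+(r+2)\nabla\varphi(r+1),\\
R_n(\varphi)&=\sum_{r\geq1}(r+1)\nabla\varphi(r)\,q_n(r).
\end{align*}
Multiplying \eqref{rec} by $\nabla\varphi(r)$ and summing over $r$, we get
\begin{equation}\label{recphi}
2(2n+1)\big(\E\varphi(H_{n+1})-\E\varphi(H_n)\big)=\E\,\cL\varphi(H_n)-R_n(\varphi).
\end{equation}
If $\varphi$ is non-decreasing, then $R_n(\varphi)\geq0$. If it is also convex, then for $1\leq r\leq n$ we have $\cL\varphi(r)\leq(2r+3)\nabla\varphi(r+1)\leq2(2n+1)\nabla\varphi(r+1)$, and so
\begin{equation}\label{plusone}
\E\varphi(H_{n+1})\leq\E\varphi(H_n+1).
\end{equation}

\subsection{From pairs of paths to re-rooted trees}

To bound $R_n$ from above, we view the pairs counted by $q_n(r)$ as trees rooted at their centre. Decomposing a tree at its centre is the classical way of studying its diameter; see Szekeres \cite{SZ}.

\begin{lemma}\label{reroot}
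Let $c_n=(2n+1)/(n+2)<2$. For all integers $n,s\geq1$,
\[
\sum_{r\geq1}r^sq_n(r)\leq c_n\,\frac{s}{2^s-1}\,\E H_{n+1}^{s-1}.
\]
\end{lemma}

\begin{proof}
Dyck paths with $2n+2$ steps are the contours of the plane trees with $n+1$ edges, rooted at an oriented edge. The maximum of the path is the eccentricity of the tail of the root edge, that is, its largest distance to a vertex.

Call an oriented edge $(u,u')$ \emph{central of order $r$} if, after its removal, the eccentricities of $u$ and $u'$ in their components are $r$ and $r-1$ respectively. By the first return decomposition, $C_nq_n(r)$ rooted trees have such an edge as their root. A tree with such an edge has diameter $2r$ and centre $u$. Its central edges are those that lead from $u$ towards a vertex at distance $r$, and their number $\kappa$ is at least $2$. Hence a vertex at distance $d$ from $u$ has eccentricity $r+d$. Moreover, the tree contains $\kappa$ edge-disjoint paths of length $r$ starting from $u$. Writing $h(\epsilon)$ for the eccentricity of the tail of an oriented edge $\epsilon$, we deduce by convexity that
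\begin{align*}
\frac1\kappa\sum_\epsilon h(\epsilon)^{s-1}&\geq\sum_{d=1}^r\big((r+d-1)^{s-1}+(r+d)^{s-1}\big)\\
&\geq2\int_r^{2r}x^{s-1}dx=\frac{2(2^s-1)}s\,r^s.
\end{align*}
Now sum $h(\epsilon)^{s-1}/\kappa$ over all trees carrying a central edge $\epsilon_0$ and an arbitrary oriented edge $\epsilon$. With $\epsilon_0$ as the root, the total is at least $\frac{2(2^s-1)}sC_n\sum_rr^sq_n(r)$. With $\epsilon$ as the root, it is at most $C_{n+1}\E H_{n+1}^{s-1}$. Since $C_{n+1}=2c_nC_n$, the lemma follows.
\end{proof}

\subsection{From the recurrence to monotone moments}

For large $s$ the bound $H_n\leq n$ is too crude, and we need the following complement.

\begin{lemma}\label{ratio}
For all integers $n\geq1$ and $s\geq3$,
\[
\E H_n^s\leq\frac{s(s+1)}{2(s-2)}\,n\,\E H_n^{s-2}.
\]
\end{lemma}

\begin{proof}
We claim that, for $1\leq r\leq n$,
\begin{equation}\label{hazard}
\Big(2r-\frac{3n}r\Big)\P(H_n>r)\leq(n-r)\,p_n(r).
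\end{equation}
Put $m=r+1$ and note that $2r-3n/r\leq2m-3N/(m+1)$. We may thus assume that $m<N$ and $2m(m+1)>3N$; in particular $2m^2>N$. By \eqref{gb}, the ratio
\[
\rho_j=\frac{g(j+1)}{g(j)}=\frac{2(j+1)^2-N}{2j^2-N}\cdot\frac{N-j}{N+j+1}
\]
decreases for $m\leq j\leq N$. Since $2(m+1)^2-N\leq(m+1)(2m+1)$,
\[
\frac1{\rho_m}-1=\frac{(2m+1)(2m(m+1)-3N)}{(N-m)(2(m+1)^2-N)}\geq\frac1{n-r}\Big(2m-\frac{3N}{m+1}\Big)>0.
\]
Hence $g(km+k)\leq\rho_mg(km)$ for all $k\geq1$, and $T(m+1)\leq\rho_mT(m)$ by \eqref{law}. This means that $p_n(r)\geq(1/\rho_m-1)\P(H_n>r)$, which proves \eqref{hazard}.

Multiply \eqref{hazard} by $r^{s-2}$ and sum over $r$. For every integer $h\geq1$ we have $\sum_{1\leq r<h}2r^{s-1}\geq2h^s/s-h^{s-1}$ and $\sum_{1\leq r<h}r^{s-3}\leq h^{s-2}/(s-2)$. Therefore
\[
\frac2s\,\E H_n^s-\E H_n^{s-1}-\frac{3n}{s-2}\,\E H_n^{s-2}\leq n\,\E H_n^{s-2}-\E H_n^{s-1},
\]
which is the required inequality.
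\end{proof}

\noindent{\bf Proof of (i).} Write $H=H_n$, $y=1/n$ and $\varphi(r)=r^s$. In view of \eqref{recphi} and of the Remark, we have to show that
\begin{equation}\label{goal}
\E\,\cL\varphi(H)-R_n(\varphi)>K_s\,\E H^s,\qquad K_s=\Big(\frac4y+2\Big)\big((1+y)^{s/2}-1\big).
\end{equation}

\smallskip\noindent\emph{The case $s=1$.} Here $\cL\varphi(H)=2H+3$. Squaring shows that $\sqrt{1+y}\leq(8+8y+y^2)/(8+4y)$, so $K_1\leq2+y/2$. Since $r+1\leq5r/4+(1-r/4)_+$, Lemmas \ref{evol} and \ref{reroot} give $R_n(\varphi)\leq\frac54c_n+\E(1-H/4)_+$. The quantity $(1-H/4)_++H/(2n)$ is at most $\frac12+\frac1n$ if $2\leq H\leq n$. It is less than $\frac34+\frac1n$ if $H=1$, an event of probability $1/C_n\leq1/n$. Thus
\[
R_n(\varphi)+\frac{\E H}{2n}<\frac52-\frac{15}{4(n+2)}+\frac12+\frac5{4n}\leq3,
\]
and \eqref{goal} holds.

\smallskip\noindent\emph{The case $s=2$.} Here $\cL\varphi(H)=4H^2+6H+1$ and $K_2H^2\leq4H^2+2H$. By \eqref{recphi}, $\E H_{n+1}\leq\E H+(\E H+3/2)/(2n+1)$, whence $c_n\E H_{n+1}\leq2\E H$. As $(r+1)(2r-1)\leq9r^2/4$, Lemma \ref{reroot} gives $R_n(\varphi)\leq3\E H$, and \eqref{goal} follows.

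\smallskip\noindent\emph{The case $s\geq3$.} We have $(r+1)\nabla\varphi(r)\leq sr^s$. Indeed, with $t=1/r$ this reads $\sum_{i=0}^{s-1}(1+t)(1-t)^i\leq s$; the first three terms add up to $3-2t^2+t^3\leq3$, and each other term is at most $1$. By Lemma \ref{reroot} and \eqref{plusone},
\[
R_n(\varphi)\leq\eta\,\E(H+1)^{s-1},\qquad\eta=\frac{2s^2}{2^s-1}.
\]
The number $\eta$ decreases with $s$, and equals $\frac{18}7,\frac{32}{15},\frac{50}{31},\frac87$ for $s=3,4,5,6$.

Put $x=1/H\in[y,1]$ and $B_j=\binom sj$. Using $x^{j+1}\leq x^j$ and Pascal's rule, we have
\[
x(1+x)^{s-1}\leq x+(s-1)x^2+\sum_{j\geq3\text{ odd}}B_jx^j.
\]
Expanding $\cL\varphi(H)=H^s\big[(H+2)(1+x)^s-(H+1)(1-x)^s-1\big]$ then gives
\[
\cL\varphi(H)-\eta(H+1)^{s-1}\geq H^s\Big(2s+\sum_{j\geq1}\alpha_jx^j\Big),
\]
where
\begin{align*}
\alpha_1&=3s-\eta, &\alpha_j&=(3-\eta)B_j\quad(j\geq3\text{ odd}),\\
\alpha_2&=2B_3+B_2-\eta(s-1), &\alpha_j&=2B_{j+1}+B_j\quad(j\geq4\text{ even}).
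\end{align*}
If $s=3$, then $(\alpha_1,\alpha_2,\alpha_3)=(\frac{45}7,-\frac17,\frac37)$, so $\sum\alpha_jx^j\geq6x\geq6y$. On the other hand, $(1+y)^{3/2}\leq1+\frac32y+\frac38y^2$ gives $K_3\leq6+\frac92y+\frac34y^2<6+6y$. This proves \eqref{goal} for $s=3$.

Let $s\geq4$. From $\sqrt{1+y}\leq1+y/2$ we get
\[
K_s\leq2s+\sum_{j\geq1}\beta_jy^j,\qquad\beta_j=2^{1-j}(B_j+B_{j+1}).
\]
Set $\langle x^j\rangle=\E H^{s-j}/\E H^s$. It suffices to prove that $\sum\alpha_j\langle x^j\rangle>\sum\beta_jy^j$. We have $\langle x^j\rangle\geq y^j$ and, by Lemma \ref{ratio},
\[
\langle x^j\rangle\geq y^{j-2}\langle x^2\rangle\geq\delta y^{j-1}\quad(j\geq2),\qquad\delta=\frac{2(s-2)}{s(s+1)}.
\]
For even $j$, split $\alpha_j$ into $\beta_j$ and $\alpha_j-\beta_j$, and apply the first bound to the first part and the second bound to the second part. As the odd coefficients are non-negative, we are left with checking that, for every even $j\geq2$,
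\begin{equation}\label{pairs}
\alpha_j\geq\beta_j\qquad\text{and}\qquad\alpha_{j-1}-\beta_{j-1}+\delta(\alpha_j-\beta_j)\geq0,
\end{equation}
the last inequality being strict for $j=2$.

For $j=2$ we find $\alpha_2-\beta_2=(s-1)\big(s(s-1)/4-\eta\big)>0$ and
\[
\alpha_1-\beta_1+\delta(\alpha_2-\beta_2)=5-\frac6{s+1}-\eta\big(1+\delta(s-1)\big).
\]
This equals $\frac{29}{75}$ for $s=4$ and $\frac{34}{31}$ for $s=5$. For $s\geq6$ it is at least $5-\frac67-\frac{24}7>0$, because $\delta(s-1)\leq2$.

For even $j\geq4$ we have
\[
\alpha_j-\beta_j\geq\tfrac{15}8B_{j+1},\qquad\alpha_{j-1}-\beta_{j-1}\geq\tfrac12B_{j-1}-2^{2-j}B_j.
\]
If $s<3j$, then $B_{j-1}\geq B_j/2$ and both quantities are non-negative. If $s\geq3j$, then $s\geq12$ and $\delta(s-j)\geq\frac{4(s-2)}{3(s+1)}\geq1$. Hence $\frac{15}8\delta B_{j+1}\geq\frac{15}{8(j+1)}B_j\geq2^{2-j}B_j$. This proves \eqref{pairs}, and with it part (i). \qed

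\subsection{From Dyck paths to the Brownian excursion}

We now prove \eqref{icx}. Bounding a finite-size law by its Brownian limit is in the spirit of Massart's inequality \cite{MAS}, and the ratio $b(j)$ was compared with a Gaussian for a similar purpose by Wei and Dudley \cite{WD}.

The first inequality in \eqref{icx} holds pointwise, since $\sqrt{1+3/(2n)}\leq1+3/(2H_n)$. For the second, put
\[
L=n+\tfrac32=N+\tfrac12,\qquad X=\sqrt{2L}\,M,\qquad Y=H_n+\tfrac32 .
\]
If $n=1$, then $Y=5/2<\sqrt{5\pi/2}=\E X$ and Jensen's inequality applies. From now on $n\geq2$, so $L\geq7/2$. A non-decreasing convex function on $[0,\infty)$ is a constant plus a positive mixture of the functions $(\cdot-t)_+$, $t\geq0$. So we must show that $\E(Y-t)_+\leq\E(X-t)_+$ for $t\geq0$.

By \eqref{chung}, the tail $G(x)=\P(X\geq x)$ satisfies, for $x>0$,
\begin{equation}\label{G}
G(x)=\sum_{k\geq1}\gamma(kx)=1-\frac{4\sqrt\pi L^{3/2}}x\sum_{l\geq1}\Big(\frac{\pi l}x\Big)^2e^{-L(\pi l/x)^2},
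\end{equation}
where $\gamma(x)=2(2x^2/L-1)e^{-x^2/L}$. Write $t=m+u$ with $m\geq0$ an integer and $|u|\leq1/2$. As $Y\leq N+1/2$, we may assume that $m\leq N$. Since $G$ is non-increasing, $\E(X-t)_+-\E(Y-t)_+$ is at least
\[
\Gamma(m,u)=\int_m^\infty G(x)\,dx-uG(m)-\big(\tfrac12-u\big)T(m)-\sum_{i>m}T(i).
\]
The next two lemmas show that $\Gamma(m,u)\geq0$, and thereby prove \eqref{icx}.

For $j\leq N$ we have $b(j)=\prod_{i=1}^j\frac{L-(i-1/2)}{L+(i-1/2)}$, and $b(j)=0$ afterwards. The inequality $\log\frac{1-x}{1+x}\leq-2x-\frac23x^3$ yields, for all $j\geq1$,
\begin{equation}\label{bj}
b(j)\leq e^{-j^2/L-\varepsilon(j)},\qquad\varepsilon(j)=\frac{j^2(2j^2-1)}{12L^3}\geq\frac{j^4}{12L^3}.
\end{equation}
If $j^2\geq L$, then $2j^2/N-1\leq(1+1/N)(2j^2/L-1)$, and so
\begin{equation}\label{gj}
0\leq g(j)\leq e^{1/N-\varepsilon(j)}\gamma(j)\qquad(j^2\geq L).
\end{equation}

Let $m_0$ be the smallest positive integer with $m_0^2\geq3L/2$, and let $w_0=m_0^2/L$. Then $3\leq m_0\leq N$ and $3/2\leq w_0\leq8/3$. The last bound comes from $L\geq7/2$ if $m_0=3$, and from $m_0\leq\frac43(m_0-1)$ otherwise.

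\begin{lemma}\label{upper}
We have $\Gamma(m,u)\geq0$ for $m_0\leq m\leq N$ and $|u|\leq1/2$. Moreover,
\[
\Gamma\big(m_0,-\tfrac12\big)\geq\frac{17}{54}\,\frac{w_0^{5/2}e^{-w_0}}{\sqrt L}.
\]
\end{lemma}

\begin{proof}
Put $w=m^2/L\geq3/2$. Write $\Gamma(m,u)=\sum_k\Gamma_k$, where $\Gamma_k$ is obtained by replacing $G(x)$ with $\gamma(kx)$ and $T(i)$ with $g(ki)$.

The function $W(j)=2j(1-\frac1{2N})b(j)$ satisfies $W(j)-W(j+1)=\frac12(g(j)+g(j+1))$. Hence
\[
\big(\tfrac12-u\big)g(m)+\sum_{i>m}g(i)=2Vb(m),\qquad V=m-\frac m{2N}-u\Big(\frac{2m^2}N-1\Big),
\]
and $V\geq0$ because the left side is non-negative. Since $\int_m^\infty\gamma=2me^{-w}$, we obtain
\[
\Gamma_1=\frac{me^{-w}}{NL}(L+2mu)+2V\big(e^{-w}-b(m)\big).
\]
Let $k\geq2$. On the range $x^2\geq6L$, $x>0$, the function $\gamma$ is convex, and $g\leq\gamma$ at the integers by \eqref{gj}. Thus $\sum_{i>m}g(ki)\leq\int_{m+1/2}^\infty\gamma(kx)\,dx$, and
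\begin{align*}
\Gamma_k&\geq\int_m^{m+1/2}\big(\gamma(kx)-\gamma(km)\big)dx\\
&\geq\frac k8\gamma'(km)=-\frac m{2L}k^2(2k^2w-3)e^{-k^2w}.
\end{align*}
Setting $J(w)=\frac12\sum_{k\geq2}k^2(2k^2w-3)e^{-(k^2-1)w}$, we arrive at
\begin{equation}\label{Gam}
\Gamma(m,u)\geq\frac{me^{-w}}{NL}\big(L-m-NJ(w)\big)+2Ve^{-w}\big(1-e^{-\varepsilon(m)}\big).
\end{equation}
Each term of $wJ(w)$ decreases for $w\geq3/2$, and $J(3/2)=18e^{-9/2}+108e^{-12}+\dots<0.205$. So $J(w)<0.21$ and $wJ(w)<0.31$. If $m\leq0.79L$, then $NJ(w)\leq0.21L\leq L-m$. Otherwise $w>0.62L$, and $NJ(w)<1/2\leq L-m$. In both cases the two terms of \eqref{Gam} are non-negative.

Now take $m=m_0$ and $u=-1/2$. Then
\[
V=\big(m-\tfrac12\big)\Big(1+\frac mN\Big)\geq m\Big(1-\frac1{2m}\Big)\Big(1+\frac wm\Big)\geq m\Big(1+\frac{4w}{9m}\Big),
\]
using $m\geq3$ and $w\geq3/2$. Also $\frac{17}{18}\cdot\frac{w^2}{6L}\leq\varepsilon(m)\leq\frac{w^2}{6L}\leq\frac{4w}{9m}$, using $3\leq m\leq L$ and $w\leq8/3$. As $1-e^{-\varepsilon}\geq\varepsilon/(1+\varepsilon)$, the last term of \eqref{Gam} is at least $2me^{-w}\varepsilon(m)$. Substituting $m=\sqrt{wL}$ gives the stated bound.
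\end{proof}

\begin{lemma}\label{lower}
We have $\Gamma(m,u)\geq0$ for $0\leq m<m_0$ and $|u|\leq1/2$.
\end{lemma}

\begin{proof}
For $0<x\leq m_0$ and $l\geq1$, put $\theta=\pi l/x$ and $\xi=L\theta^2$. Then $\xi\geq3\pi^2l^2/8>3.7\,l^2$. The $l$th term of $1-G(x)$ in \eqref{G} equals $\frac4{\sqrt\pi\,l}\xi^{3/2}e^{-\xi}$. Its second derivative in $x$ has the sign of $4\xi^2-18\xi+12$, which is positive for $\xi\geq3.7$. So $G$ is concave on $[0,m_0]$, and $\int_m^{m_0}G$ is at least its trapezoidal sum. Since $T(0)=G(0)=1$, it follows that
\begin{equation}\label{loss}
\Gamma(m,u)\geq\Gamma\big(m_0,-\tfrac12\big)-\sum_{1\leq i<m_0}\big(T(i)-G(i)\big)_+ .
\end{equation}

Take $x=i$. Let $\omega\geq0$ be the $l$th term of $1-T(i)$ in \eqref{law} divided by the $l$th term of $1-G(i)$, with $\omega=0$ if $l\geq i/2$. We claim that
\begin{equation}\label{omega}
L(1-\omega)\leq0.17\,e^{\xi/2}.
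\end{equation}
If $\theta>\pi/3$, then either $l\geq2$ or $\theta\geq\pi/2$. In both cases $\xi\geq8$, so that $L\leq\xi\leq0.17e^{\xi/2}$. If $\theta\leq\pi/3$, write
\[
\omega=\frac{4^n}{\sqrt\pi L^{3/2}C_n}\cdot\frac{\sin^2\theta}{\theta^2\cos^3\theta}\cdot\big(e^{\theta^2}\cos^2\theta\big)^L
\]
and bound the three factors from below.
\begin{itemize}
\item By the Wallis inequality $\binom{2n}n\leq4^n/\sqrt{\pi(n+1/4)}$, the first is at least $(1-\frac1{2L})(1-\frac5{4L})^{1/2}$. The logarithm of this expression, multiplied by $L$, increases with $L$ and exceeds $-1.32$ at $L=7/2$. So the first factor is at least $e^{-49/(36L)}$.
\item The inequalities $(\sin\theta/\theta)^3\geq\cos\theta$ and $\cos\theta\leq e^{-\theta^2/2}$ show that the second is at least $e^{7\theta^2/6}$.
\item The function $-(2\log\cos\theta+\theta^2)/\theta^4$ has non-negative Taylor coefficients and is less than $0.241$ at $\pi/3$. So the third is at least $e^{-L\theta^4/4}$.
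\end{itemize}
Altogether,
\[
L(1-\omega)\leq-L\log\omega\leq\tfrac14\big(\xi-\tfrac73\big)^2\leq4e^{-19/6}e^{\xi/2},
\]
and $4e^{-19/6}<0.17$. This proves \eqref{omega}, from which
\[
T(i)-G(i)\leq\sum_{l\geq1}\frac{0.68}{\sqrt\pi\,lL}\,\xi^{3/2}e^{-\xi/2}.
\]
Because $\xi>3$, the right side is an increasing function of $x\in(0,m_0]$. The sum in \eqref{loss} is therefore at most the integral of this function over $(0,m_0]$. With $|dx|=\frac12\pi l\sqrt L\,\xi^{-3/2}|d\xi|$, the integral equals
\[
\frac{0.68\sqrt\pi}{\sqrt L}\sum_{l\geq1}e^{-\pi^2l^2/(2w_0)}\leq\frac{1.22}{\sqrt L}\,e^{-\pi^2/(2w_0)}.
\]
Finally, $\frac{17}{54}w^{5/2}e^{-w+\pi^2/(2w)}$ decreases with $w>0$ and exceeds $1.6$ at $w=8/3$. By Lemma \ref{upper}, the right side of \eqref{loss} is positive.
\end{proof}

\subsection{From moments to exponential moments}

It remains to prove (iii) and the optimality of $3/2$. The upper bound in \eqref{two} is \eqref{icx} applied to an exponential. For the lower bound we use eigenfunctions of $\cL$. Define $D_s(r)$, a shifted Delannoy number, by
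\[
\Phi(r,z)=\frac{(1+z)^{r+1}}{(1-z)^{r+2}}=\sum_{s\geq0}D_s(r)z^s.
\]
Then $D_s$ is a polynomial with leading term $(2r)^s/s!$, and it is non-negative and non-decreasing on the non-negative integers. Furthermore,
\[
\cL\Phi=2z\Big(\frac{r+1}{1+z}+\frac{r+2}{1-z}\Big)\Phi=2z\,\partial_z\Phi,
\]
so $\cL D_s=2sD_s$. Since $R_n(D_s)\geq0$, \eqref{recphi} gives
\[
\E D_s(H_{n+1})\leq\Big(1+\frac s{2n+1}\Big)\E D_s(H_n).
\]
Let $\chi_k$ be the norm of a standard Gaussian vector in $\mathbb R^k$. Then $\E\chi_{k+2}^s=(1+s/k)\E\chi_k^s$ and $\E\chi_k^s\sim k^{s/2}$. So the ratio $\E D_s(H_n)/\E\chi_{2n+1}^s$ is non-increasing in $n$, and by \eqref{FO} it tends to $2^s\E M^s/s!$. Also $(\E\chi_{2n+1})^2\geq\E\chi_{2n}\,\E\chi_{2n+1}=2n$, so $\E\chi_{2n+1}^s\geq(2n)^{s/2}$ for every integer $s\geq0$. Therefore
\begin{equation}\label{del}
\E D_s(H_n)\geq\frac{(8n)^{s/2}\,\E M^s}{s!}.
\end{equation}

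For $s=1$ this reads $\E H_n+3/2\geq\sqrt{2n}\,\E M$. Hence, for any $a>3/2$ and any real $c$, we have $\E H_n+a>\sqrt{2n+c}\;\E M$ when $n$ is large. This completes (ii).

Multiply \eqref{del} by $(\tanh v)^s$ and sum over $s$. Since $\Phi(r,\tanh v)=e^{(2r+3)v}\cosh v$, the result is the lower bound in \eqref{two}.

The function $\Lambda=\log Q$ is convex and increasing, and $0\leq\Lambda(\lambda)=O(1+\lambda^2)$ on $[0,\infty)$ by \eqref{chung}. Thus $0\leq\Lambda'(\lambda)\leq\Lambda(2\lambda+1)/(\lambda+1)=O(1+\lambda)$. Combining this with \eqref{two} and the inequalities
\[
1-\frac{\tanh v}v\leq\frac{v^2}3,\qquad\log\cosh v\leq\frac{v^2}2,\qquad\sqrt{1+\tfrac3{2n}}\leq1+\frac3{4n}
\]
gives \eqref{rate}. In particular, $Q_n(\lambda_n)/Q(\lambda_n)\to1$ if $\lambda_n=o(n^{1/4})$.

Conversely, suppose that $\lambda=\lambda_n\geq c\,n^{1/4}$ along a subsequence, with $c>0$. Put $r_0=\lambda\sqrt{2n}/10$. By \eqref{bj}, there is $c'>0$ independent of $n$ such that $\varepsilon(j)\geq c'$ for all $j>r_0$. For $n$ large and $r_0<r\leq n$, \eqref{law}, \eqref{G} and \eqref{gj} give
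\[
\P(H_n\geq r)\leq e^{1/N-c'}G(r+1)\leq e^{1/N-c'}\,\P(\sqrt{2n}\,M\geq r),
\]
where the last step uses $\sqrt{1+3/(2n)}\leq1+1/r$. Multiplying by $e^{2vr}-e^{2v(r-1)}$ and summing over $r$, we obtain
\[
Q_n(\lambda)\leq e^{\lambda^2/10}+e^{1/N-c'}Q(\lambda).
\]
For $\lambda\geq4$, \eqref{chung} gives $Q(\lambda)\geq e^{\lambda^2/4}\P(M\geq\lambda/4)\geq e^{\lambda^2/8}$. Along the subsequence, the upper limit of $Q_n(\lambda_n)/Q(\lambda_n)$ is thus at most $e^{-c'}<1$. Theorem \ref{main} is proved. \qed

\end{document}
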